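\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\DeclareMathOperator{\M}{\mathsf E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\T}{^{\top}}
\newcommand{\Id}{\mathrm{I}}
\numberwithin{equation}{section}

\begin{document}

\title[Minimax risk and the cost of weighting in an EIV model]
{Minimax risk and the cost of element-wise weighting in an errors-in-variables model with heteroscedastic normal errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The functional model $AX\approx B$ is studied for independent normal rows. The error covariance matrices are known up to a common factor, are bounded above and below on the noisy columns, and have a limiting distribution whose support they approach. We find the exact local asymptotic minimax risk for a functional $w\T Xu$, the worst case being taken over true inputs whose normalized Gram matrix is bounded from below. The element-wise weighted total least squares (EW-TLS) estimator is minimax if the covariance matrices converge. If the residual covariance matrices vary within a factor $\kappa$, its worst-case risk is at most $\kappa^2$ times the minimax one, and $\kappa^2$ is sharp. For one output, or more generally for proportional residual covariance matrices, the minimax risk has an explicit form. In that case, omitting the weights from the EW-TLS equation never increases the worst-case risk and brings it within a factor $25/16$ of the minimax risk for every $\kappa$. The constant $25/16$ is sharp as well.
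\end{abstract}

\maketitle

\section{Introduction}\label{s:1}

In the errors-in-variables (EIV) model $AX\approx B$ both matrices are measured with errors, and the rows of the true input matrix $A_0$ are unknown constants. When all rows have the same error covariance matrix, the total least squares (TLS) estimator is asymptotically normal \cite{gl}, \cite{kutsa}. When the covariance matrices $\sigma^2S_i$ depend on the row, one uses the element-wise weighted (EW-TLS) estimator, which is the maximum likelihood estimator for normal errors. Kukush and Van Huffel \cite{kuhu} proved its consistency. Tsaregorodtsev \cite{tsa} proved its asymptotic normality, assuming in particular that the matrices $S_i$ converge.

For homoscedastic normal errors, Nussbaum \cite{nus} showed that TLS is locally asymptotically minimax; see \cite{kuma} for a related result on adjusted least squares. With unequal variances, the likelihood weights are known not to be optimal in general. Zhao, Chen, Wang and Small \cite{zhao} improve on them in the scalar model by the method of Lindsay \cite{lin}, and Hong, Fessler and Balzano \cite{hong} do so in principal component analysis. Closest to our subject is the paper of Qiu, Chen and Chen \cite{qiu}. For one input, one output and proportional $S_i$, their Examples 1--3 show that the best weights depend on the unknown inputs, and that each of the weighted and unweighted TLS estimators beats the other for some inputs. These examples do not say how far either estimator is from the best possible one.

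We answer this question for the worst-case risk over inputs with $\lim m^{-1}A_0\T A_0\geq V$, where $m$ is the number of rows. The errors are normal, and the convergence of $S_i$ is relaxed to conditions (ii) and (iii) below. Under the convergence assumption of \cite{tsa}, the limiting variance found there is minimax among all estimators. Without it, the EW-TLS estimator can lose a factor arbitrarily close to $\kappa^2$, and never more, where $\kappa$ measures the spread of the residual covariance matrices. For one output, any number of inputs and arbitrary correlations within rows, we compute the minimax risk explicitly. The row weights in this formula \emph{increase} with the residual variance, and they vary by a factor of at most two. The estimator with no weights is then minimax up to the sharp factor $25/16$. In particular, if the $S_i$ are multiples of one matrix, knowledge of the multipliers can reduce the worst-case standard error of ordinary TLS by at most $20\%$.

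Section \ref{s:2} introduces the model, the estimators and the risk. Section \ref{s:3} gives the minimax risk, Section \ref{s:4} gives the sharp constants, and Section \ref{s:5} contains closing remarks. All proofs are collected in the Appendix.

Vectors are columns, $\M$ is expectation, $\Id_p$ is the identity matrix, and $\delta_S$ is the unit mass at $S$. For matrices, $\langle Y,Y'\rangle=\tr(Y\T Y')$ and $\|Y\|^2=\langle Y,Y\rangle$. Symmetric matrices are compared in the Loewner order. The letter $C$ denotes various positive constants.

\section{Observation model and the risk of an estimator}\label{s:2}

\subsection{The model}
Let $c_i\T=(a_i\T,b_i\T)$ be the rows of $[A,B]$, with $a_i\in\mathbb R^n$ and $b_i\in\mathbb R^d$. We assume
\begin{equation}\label{eq:model}
c_i=\begin{bmatrix}a_{0i}\\ X\T a_{0i}\end{bmatrix}+\tilde c_i,\qquad i=1,\dots,m,
\end{equation}
where $X\in\mathbb R^{n\times d}$ and the rows $a_{0i}\T$ of $A_0$ are unknown and nonrandom. Put $Z=Z(X)=[X\T,-\Id_d]\T$, and let $Z_J$ consist of the rows of $Z$ with indices in a set $J$. We work near a fixed point $(X_0,\sigma_0)$, $\sigma_0>0$, and write $Z_0=Z(X_0)$. The following conditions are in force throughout.

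\begin{enumerate}
\item[(i).] The errors $\tilde c_i\sim N(0,\sigma^2S_i)$ are independent. The matrices $S_i$ are known and $\sigma$ is unknown.
\item[(ii).] For a fixed $J\subset\{1,\dots,n+d\}$, each $S_i$ vanishes outside its $J\times J$ block. The eigenvalues of this block lie in a fixed compact subinterval of $(0,\infty)$. Also $\operatorname{rank}Z_{0J}=d$.
\item[(iii).] The measures $m^{-1}\sum_{i\leq m}\delta_{S_i}$ converge weakly to a measure $\nu$ with support $K$, and $\dist(S_i,K)\to0$ as $i\to\infty$.
\end{enumerate}

Thus the columns outside $J$ are free of errors. Denote by $\mathcal S$ the compact set of all symmetric matrices of the form described in (ii). Condition (xi) of \cite{tsa} is the case of (iii) where $K$ is a single point. Condition (iii) also holds if the $S_i$ take finitely many values with positive limiting frequencies, and it holds almost surely for an i.i.d.\ sequence in $\mathcal S$.

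\subsection{Weighted and unweighted estimators}
Let $P_a=[\Id_n,0]$. For $X$ with $\operatorname{rank}Z_J=d$, put
\begin{equation}\label{eq:te}
e_i=Z\T c_i,\qquad t_i=a_i-P_aS_iZ(Z\T S_iZ)^{-1}e_i,\qquad \tilde s_i(X)=t_ie_i\T .
\end{equation}
The EW-TLS estimator $\hat X$ minimizes $Q(X)=\sum_ie_i\T(Z\T S_iZ)^{-1}e_i$ over such $X$, see \cite{kuhu}. Differentiation gives \cite[proof of Corollary 4]{tsa}
\begin{equation}\label{eq:grad}
\tfrac12Q'(X)=\sum_{i=1}^m\tilde s_i(X)(Z\T S_iZ)^{-1}.
\end{equation}
The function $\tilde s_i$ is taken from \cite{tsa}. Dropping the weights $(Z\T S_iZ)^{-1}$ leads to the equation $\sum_i\tilde s_i(X)=0$, which uses the shapes of the matrices $S_i$ but not their sizes. We define the \emph{unweighted estimator} by one Newton step for this equation:
\[
\tilde X=\hat X-\Big(\sum_i\tilde s_i'(\hat X)\Big)^{-1}\sum_i\tilde s_i(\hat X).
\]
Every estimator is set equal to zero on the event where it is undefined.

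If $(X_0,\sigma_0)$ is the true parameter, then at $X=X_0$ the vectors $e_i$ and $t_i$ are independent, with laws $N(0,G(S_i))$ and $N(a_{0i},H(S_i))$. Here
\begin{equation}\label{eq:GH}
G(S)=\sigma_0^2Z_0\T SZ_0,\qquad
H(S)=\sigma_0^2P_a\big(S-SZ_0(Z_0\T SZ_0)^{-1}Z_0\T S\big)P_a\T .
\end{equation}
We call $G(S)$ the residual covariance matrix. Both functions are continuous on $\mathcal S$, with $G>0$ and $H\geq0$. Moreover,
\begin{equation}\label{eq:Hmin}
y\T H(S)y=\sigma_0^2\min_{x\in\mathbb R^d}(P_a\T y-Z_0x)\T S(P_a\T y-Z_0x).
\end{equation}
In particular $H>0$ if all columns contain errors.

\subsection{Local and worst-case risks}
When the $S_i$ do not converge, it matters how the Gram matrix is shared among rows of different precision. This is recorded by the \emph{design measure}
\[
\mu_m=\frac1m\sum_{i=1}^ma_{0i}a_{0i}\T\,\delta_{S_i},
\]
whose total mass is $m^{-1}A_0\T A_0$. Let $\mathcal M$ be the set of Borel measures $\mu$ on $K$ with values in the positive semidefinite $n\times n$ matrices and with $\mu(K)>0$. We metrize weak convergence on $\mathcal S$ by the bounded Lipschitz distance.

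We consider inputs with $\max_i\|a_{0i}\|\leq m^{1/4}$. If also $m^{-1}A_0\T A_0\to V_A>0$, then conditions (ix) and (x) of \cite{tsa} hold, the sequence $\mu_m$ is relatively compact, and its limit points lie in $\mathcal M$.

\begin{dfn}\label{d:1}
Fix a nonzero $L\in\mathbb R^{n\times d}$. For $\mu\in\mathcal M$, let $\Theta_m(\mu,\varepsilon)$ be the set of $(X,\sigma,A_0)$ with
\[
\|X-X_0\|\leq\varepsilon,\quad|\sigma-\sigma_0|\leq\varepsilon,\quad\dist(\mu_m,\mu)\leq\varepsilon,\quad\max_i\|a_{0i}\|\leq m^{1/4}.
\]
The \emph{local risk} of a sequence of estimators $T=(T_m)$ is
\[
\rho(T;\mu)=\lim_{N\to\infty}\lim_{\varepsilon\to0}\limsup_{m\to\infty}\sup_{\Theta_m(\mu,\varepsilon)}\M\min\{N,\ m\langle L,T_m-X\rangle^2\}.
\]
For a fixed matrix $V>0$, the \emph{worst-case risk} and the \emph{minimax risk} are
\[
R(T)=\sup\{\rho(T;\mu):\mu\in\mathcal M,\ \mu(K)\geq V\},\qquad R^*=\inf_TR(T).
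\]
\end{dfn}

For a continuous function $P\colon K\to\mathbb R^{n\times d}$, put
\begin{equation}\label{eq:D}
D_\mu(P)=\int\tr\big[P\T(d\mu+H\,d\nu)PG\big].
\end{equation}
We call $P$ \emph{admissible} for $\mu$ if $\int d\mu\,P=L$. Functions on $K$ are extended continuously to $\mathcal S$ when necessary.

\begin{lem}\label{l:2}
Assume (i)--(iii) and let $\mu\in\mathcal M$. Then
\[
\rho(\hat X;\mu)=D_\mu(YG^{-1}),\qquad\rho(\tilde X;\mu)=D_\mu(\mu(K)^{-1}L),
\]
where $Y$ is the unique matrix for which $YG^{-1}$ is admissible. If all $S_i$ are multiples of one matrix $S_*$, then the ordinary TLS estimator, obtained by using $S_*$ in $Q$ in place of every $S_i$, has the same local risk as $\tilde X$.
\end{lem}

\section{The minimax risk}\label{s:3}

\subsection{Reduction to a variational problem}
Denote
\begin{equation}\label{eq:r}
r(\mu)=\inf\{D_\mu(P):P\text{ is admissible for }\mu\}.
\end{equation}
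To attain this value we apply the generalized method of moments \cite{han} to groups of rows. Cut $\mathcal S$ by a grid of cubes with side $1/\ln m$. Let $\mathcal N_1,\dots,\mathcal N_k$ be the resulting nonempty groups of indices $i\leq m$, and put $\eta=1/(k\ln m)$. With $\hat t_i$ and $\hat Z$ evaluated at $\hat X$, define linear operators on $\mathbb R^{n\times d}$ by
\[
\hat U_j=\frac1m\sum_{i\in\mathcal N_j}\tilde s_i'(\hat X),\qquad
\hat W_jY=\eta Y+\frac1m\sum_{i\in\mathcal N_j}\hat t_i\hat t_i\T\,Y\,\hat Z\T S_i\hat Z .
\]
Let $\hat U_j^*$ be the adjoint of $\hat U_j$, and set
\begin{equation}\label{eq:check}
\check X=\hat X-\Big(\sum_j\hat U_j^*\hat W_j^{-1}\hat U_j\Big)^{-1}\sum_j\hat U_j^*\hat W_j^{-1}\frac1m\sum_{i\in\mathcal N_j}\tilde s_i(\hat X).
\end{equation}
This estimator uses only the data and the matrices $S_i$.

\begin{thm}\label{th:3}
Assume (i)--(iii). For every $\mu\in\mathcal M$ and every sequence of estimators $T$,
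\[
\rho(T;\mu)\geq r(\mu)=\rho(\check X;\mu).
\]
Consequently, $R^*=R(\check X)=\sup\{r(\mu):\mu\in\mathcal M,\ \mu(K)\geq V\}$.
\end{thm}

If $K$ is a single point, there is only one admissible function. Lemma \ref{l:2} and Theorem \ref{th:3} then give the following statement.

\begin{cor}\label{c:4}
Assume (i), (ii) and $S_i\to S_\infty$. For $\mu=V_A\delta_{S_\infty}$ with $V_A>0$,
\[
\inf_T\rho(T;\mu)=\rho(\hat X;\mu)=\rho(\tilde X;\mu)
=\tr\big[L\T V_A^{-1}\big(V_A+H(S_\infty)\big)V_A^{-1}L\,G(S_\infty)\big].
\]
\end{cor}

So for normal errors the limiting variance in \cite[Theorem 7]{tsa} cannot be lowered in the sense of Definition \ref{d:1}. In that setting the weights have no first-order effect.

\subsection{An explicit formula}
From now on $L=wu\T$ with nonzero $w\in\mathbb R^n$ and $u\in\mathbb R^d$, so that $\langle L,X\rangle=w\T Xu$. For $d=1$ this is no restriction. Put
\[
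g(S)=u\T G(S)u,\quad g_+=\max_Kg,\quad h_y(S)=y\T H(S)y,\quad\mathcal E=\{y\in\mathbb R^n:y\T Vy=1\}.
\]
Some statements need one more condition.

\begin{enumerate}
\item[(iv).] The matrices $G(S)$, $S\in K$, are scalar multiples of one another.
\end{enumerate}

It always holds for $d=1$. For any $d$ it holds if the $S_i$ are multiples of one matrix, or if they converge.

\begin{thm}\label{th:5}
Assume (i)--(iv). Then
\begin{equation}\label{eq:Rstar}
R^*=\sup_{y\in\mathcal E}\frac{(w\T y)^2}{I(y)},
\end{equation}
where
\[
I(y)=\max_{0\leq\lambda\leq1/g_+}\Big\{\lambda-\int g\,\phi_\lambda^2\,h_y\,d\nu\Big\},\qquad
\phi_\lambda(S)=\frac{\lambda}{1+\sqrt{1-\lambda g(S)}}.
\]
\end{thm}

In the proof, $\phi_\lambda(S_i)$ is the weight given to $\tilde s_i$. It increases with the residual variance $g$ and lies between $\lambda/2$ and $\lambda$, whereas the EW-TLS weight is proportional to $1/g$. The reason is that the least favourable designs put the signal into the noisy rows. A precise row with little signal still contributes the product of two errors to \eqref{eq:grad}, and a large weight amplifies this product.

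\section{Comparison of the weighted and unweighted estimators}\label{s:4}

\subsection{Sharp constants}
Let $\kappa\geq1$ be such that, for some matrix $G_*>0$,
\begin{equation}\label{eq:kappa}
G_*\leq G(S)\leq\kappa G_*,\qquad S\in K.
\end{equation}
This holds, for example, if $S_*\leq S_i\leq\kappa S_*$ for all $i$. Under (iv) one can take $\kappa=g_+/\min_Kg$. Put
\[
\vartheta=\sqrt{1-1/\kappa},\qquad\psi(\kappa)=\Big(1+\frac{\vartheta^2}{2(1+\vartheta)}\Big)^2 .
\]
The function $\psi$ increases from $\psi(1)=1$ to the limit $25/16$.

\begin{lem}\label{l:6}
Under (i)--(iii),
\begin{equation}\label{eq:Rt}
R(\tilde X)=\max_{y\in\mathcal E}\,(w\T y)^2\Big(g_++\int g\,h_y\,d\nu\Big).
\end{equation}
If (iv) holds as well, then
\begin{equation}\label{eq:Rh}
R(\hat X)=\max_{y\in\mathcal E}\,(w\T y)^2\Big(g_++\int\frac{g_+^2}{g}\,h_y\,d\nu\Big).
\end{equation}
\end{lem}

\begin{thm}\label{th:7}
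Assume (i)--(iii) and \eqref{eq:kappa}.
\begin{enumerate}
\item[(a)] For all $n$ and $d$, $R(\hat X)\leq\kappa^2R^*$.
\item[(b)] If (iv) holds, then $R(\tilde X)\leq R(\hat X)$ and
\[
R(\tilde X)\leq\psi(\kappa)R^*\leq\tfrac{25}{16}R^*.
\]
\item[(c)] For every $\kappa>1$, neither $\kappa^2$ in (a) nor $\psi(\kappa)$ in (b) can be replaced by a smaller number, even for $n=d=1$ and $S_i\in\{\Id_2,\kappa^{-1}\Id_2\}$.
\end{enumerate}
\end{thm}

\begin{cor}\label{c:8}
Assume (i)--(iv), and let all columns contain errors. Then $R(\hat X)=R^*$ if, and only if, $g$ is constant on $K$.
\end{cor}

\textit{Example}. Let $n=d=1$, $w=u=1$, $X_0=0$, $\sigma_0=1$ and $V=0.1$. Let one row in ten have $S_i=\Id_2$, and the others $S_i=0.1\,\Id_2$. Then $R(\hat X)=110$, $R(\tilde X)=20.9$ and $R^*\approx20.5$.

\subsection{Several outputs without proportionality}
Condition (iv) cannot be omitted from Theorem \ref{th:7}(b). Without it, the largest loss of the unweighted estimator over all dimensions is of order $\kappa$.

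\begin{thm}\label{th:9}
Under (i)--(iii) and \eqref{eq:kappa},
\[
R(\tilde X)\leq\psi(\kappa)\frac{(1+\kappa)^2}{4\kappa}\,R^*.
\]
For every $\kappa>1$, the supremum of $R(\tilde X)/R^*$ over models satisfying these conditions is at least $(1+\kappa)^2/(4\kappa)$. Over those with $n=1$ and $d=2$, it is at least $(1+\kappa)/(2\sqrt\kappa)$.
\end{thm}

\section{Conclusion}\label{s:5}

For normal errors, the convergence of the covariance matrices assumed in \cite{tsa} makes the EW-TLS estimator minimax. Under the weaker conditions (ii) and (iii), its loss is governed by the sharp factor $\kappa^2$. For one output, omitting the weights leaves a loss of at most $25/16$. For any number of outputs, the estimator \eqref{eq:check} has no loss, and its local risk at every design measure is at most that of $\hat X$ and of $\tilde X$.

The constants compare worst-case risks over all limiting Gram matrices $V_A\geq V$. They do not order $\hat X$ and $\tilde X$ at an individual design, where either may be better \cite{qiu}. Our neighbourhoods restrict the empirical distribution of the inputs only through second moments, so the bounds are compatible with the gains that \cite{lin}, \cite{zhao} obtain from the shape of this distribution. Finally, the lower bounds remain valid for any class of error laws containing the normal ones, while the upper bounds are proved for normal errors only.

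\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Proof of Lemma \ref{l:2}}
The sets $\Theta_m(\mu,\varepsilon)$ are nonempty for large $m$. This is shown in part (b) of the proof of Theorem \ref{th:3}, without using the present lemma. By a diagonal argument, it suffices to find the limit laws along an arbitrary sequence of true parameters $(X_m,\sigma_m,A_0)\in\Theta_m(\mu,\varepsilon_m)$ with $\varepsilon_m\to0$. We adapt the arguments of \cite{kuhu}, \cite{tsa} to such sequences.

(a) \emph{Consistency.} The function $Q$ does not change if $Z$ is replaced by $\bar Z=Z(Z_J\T Z_J)^{-1/2}$. The block $\bar Z_J$ has orthonormal columns, so it ranges over a compact set. Put $\bar G_i=\bar Z\T S_i\bar Z$ and $\Delta=(X-X_m)(Z_J\T Z_J)^{-1/2}$. Then $\bar Z\T c_i=\Delta\T a_{0i}+\bar Z\T\tilde c_i$, and
\[
\frac{Q(X)}m=\frac1m\sum_ia_{0i}\T\Delta\bar G_i^{-1}\Delta\T a_{0i}
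+2\Big\langle\Delta,\frac1m\sum_ia_{0i}\tilde c_i\T\bar Z\bar G_i^{-1}\Big\rangle
+\frac1m\sum_i\tilde c_i\T\bar Z\bar G_i^{-1}\bar Z\T\tilde c_i .
\]
By (ii), the eigenvalues of $\bar G_i$ are bounded away from $0$ and $\infty$. Hence the first term is at least $C^{-1}\|\Delta\|^2$ for large $m$.

The two random averages depend on $X$ only through $\bar Z_J$. Their means are $0$ and $d\sigma_m^2$, their variances are $O(1/m)$, and their Lipschitz constants in $\bar Z_J$ are $O_p(1)$. So they differ from their means by $o_p(1)$ uniformly. Therefore, uniformly in $X$,
\[
m^{-1}\big(Q(X)-Q(X_m)\big)\geq C^{-1}\|\Delta\|^2-o_p(1)(1+\|\Delta\|).
\]
Since $\|\Delta\|\geq\|X-X_m\|/(1+\|X\|)$, with probability tending to one $Q$ exceeds $Q(X_m)$ everywhere outside any given small ball around $X_m$. On that event the minimum is attained at a stationary point inside the ball. Thus $\hat X-X_m=o_p(1)$.

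If $S_i=\tau_iS_*$ and $S_*$ is used in $Q$, the mean of the last average is $d\sigma_m^2m^{-1}\sum\tau_i$, which again does not depend on $X$. So ordinary TLS is consistent, and by \eqref{eq:grad} it solves $\sum\tilde s_i(X)=0$ with probability tending to one.

(b) \emph{Expansion.} The function $\tilde s_i(X)$ is linear in $c_ic_i\T$, and it vanishes identically when $c_ic_i\T$ is replaced by $S_i$. Hence $\M\tilde s_i(X)$ is its value at the error-free row, for which $e_i=(X-X_m)\T a_{0i}$. This gives, as in \cite[Lemma 5]{tsa},
\begin{equation}\label{eq:mean}
\M\tilde s_i(X_m)=0,\qquad\M\tilde s_i'(X_m)Y=a_{0i}a_{0i}\T Y .
\end{equation}
Near $X_0$, the entries of $\tilde s_i$, of $t_it_i\T$ and of their first two derivatives are quadratic forms in $c_i$ with bounded coefficients. Each such form $\zeta_i$ satisfies
\begin{equation}\label{eq:qf}
|\zeta_i|\leq C\|c_i\|^2,\qquad\operatorname{var}\zeta_i\leq C(1+\|a_{0i}\|^2).
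\end{equation}

At $X_m$ the vectors $t_i$ and $e_i$ are independent. Their covariance matrices $H_i$ and $G_i$ differ from $H(S_i)$ and $G(S_i)$ by $o(1)$, uniformly in $i$. The variance of $\langle P,\tilde s_i(X_m)\rangle=t_i\T Pe_i$ equals $\tr[P\T(a_{0i}a_{0i}\T+H_i)PG_i]$. Also $m^{-2}\sum\M\|\tilde s_i(X_m)\|^4=O(m^{-1/2})$. By Lyapunov's theorem, for every continuous $P$,
\begin{equation}\label{eq:clt}
m^{-1/2}\sum_i\langle P(S_i),\tilde s_i(X_m)\rangle\stackrel{\rm d}{\to}N(0,D_\mu(P)).
\end{equation}

By \eqref{eq:mean} and \eqref{eq:qf}, the derivative of \eqref{eq:grad} at $X_m$, divided by $m\sigma_0^2$, converges in probability to the operator $Y\mapsto\int d\mu\,YG^{-1}$. This operator is self-adjoint and positive definite. The second derivative of \eqref{eq:grad} is $O_p(m)$ near $X_0$. Taylor's formula and part (a) now give $\hat X-X_m=O_p(m^{-1/2})$ and
\[
\sqrt m\langle L,\hat X-X_m\rangle=-m^{-1/2}\sum_i\langle YG(S_i)^{-1},\tilde s_i(X_m)\rangle+o_p(1),
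\]
with $Y$ as in the lemma.

In the same way, $m^{-1}\sum\tilde s_i'(X_m)$ converges to $Y\mapsto\mu(K)Y$. So the last expansion holds with $\mu(K)^{-1}L$ in place of $YG(S_i)^{-1}$, both for the Newton step $\tilde X$ and for any consistent root of $\sum\tilde s_i=0$. It remains to apply \eqref{eq:clt}.

\subsection*{Proof of Theorem \ref{th:3}}
For the lower bound we use the classical device of a normal prior on the incidental parameters, here with a covariance matrix depending on $S_i$.

(a) \emph{Smoothing of $\mu$.} Fix $\delta>0$. Choose finitely many continuous functions $\chi_j\geq0$ on $\mathcal S$, with supports of diameter at most $\delta$, such that $\sum\chi_j=1$ on $K$ and no $\chi_j$ vanishes identically on $K$. Then $\int\chi_j\,d\nu>0$. Put
\[
\pi(S,S')=\sum_j\frac{\chi_j(S)\chi_j(S')}{\int\chi_j\,d\nu},\qquad
V_\delta(S)=\delta\Id_n+\int\pi(S,S')\,\mu(dS'),\qquad d\mu^\delta=V_\delta\,d\nu .
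\]
The kernel $\pi$ is symmetric, and $\int\pi(S,S')\,\nu(dS')=1$ for $S\in K$. The function $V_\delta$ is continuous and positive definite on $\mathcal S$, and $\mu^\delta\to\mu$ weakly as $\delta\to0$.

If $\pi(S,S')>0$, then $S'\leq\gamma S$ with $\gamma=1+C\delta$, by (ii). Hence $G(S')\leq\gamma G(S)$, and $H(S')\leq\gamma H(S)$ by \eqref{eq:Hmin}. Let $P$ be admissible for $\mu^\delta$, and put $\bar P(S')=\int\pi(S,S')P(S)\,\nu(dS)$. Jensen's inequality and Fubini's theorem yield
\[
D_\mu(\bar P)\leq\gamma^2D_{\mu^\delta}(P),\qquad\int d\mu\,\bar P=L-\delta\int P\,d\nu .
\]
Thus $\bar P+\delta\mu(K)^{-1}\int P\,d\nu$ is admissible for $\mu$. Moreover $\delta\int\|P\|^2d\nu\leq CD_{\mu^\delta}(P)$, because $V_\delta\geq\delta\Id_n$. Since $\sqrt{D_\mu}$ is a seminorm,
\begin{equation}\label{eq:smooth}
r(\mu)\leq(\gamma+C\sqrt\delta)^2D_{\mu^\delta}(P),
\end{equation}
where $C$ depends on neither $\delta$ nor $P$.

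(b) \emph{Lower bound.} The operator $Y\mapsto\int V_\delta(V_\delta+H)^{-1}V_\delta YG^{-1}d\nu$ is positive definite. So there is a $Y$ for which
\[
P=(V_\delta+H)^{-1}V_\delta YG^{-1}
\]
is admissible for $\mu^\delta$. Then $\mathcal I:=D_{\mu^\delta}(P)=\int\langle P,V_\delta Y\rangle\,d\nu=\langle L,Y\rangle>0$.

Put $F_i=P_aS_iZ_0(Z_0\T S_iZ_0)^{-1}$. Let $\alpha_i\sim N(0,V_\delta(S_i))$ be independent of each other and of the errors. For small real $\theta$, consider \eqref{eq:model} with
\[
X=X_0+\theta Y,\qquad\sigma=\sigma_0,\qquad a_{0i}=(\Id_n+\theta F_iY\T)^{-1}\alpha_i .
\]
Evaluate $t_i$ and $e_i$ at $X_0$. This is an invertible linear transformation of $c_i$ which does not depend on $\theta$. We obtain
\[
t_i=\alpha_i+\tilde t_i,\qquad e_i=-\theta Y\T(\Id_n+\theta F_iY\T)^{-1}\alpha_i+\tilde e_i,
\]
where $\tilde t_i\sim N(0,H(S_i))$, $\tilde e_i\sim N(0,G(S_i))$ and $\alpha_i$ are independent.

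So $(t_i,e_i)$ is a centered normal vector. Its covariance matrix $\Omega_i(\theta)$ has $\Omega_i(0)=\diag(V_\delta+H,G)(S_i)$. The derivative $\Omega_i'(0)$ has zero diagonal blocks and upper right block $-V_\delta(S_i)Y$. The Fisher information of the $i$th row at $\theta=0$ is therefore
\[
\tfrac12\tr\big[(\Omega_i(0)^{-1}\Omega_i'(0))^2\big]=\langle P(S_i),V_\delta(S_i)Y\rangle,
\]
and its average over $i\leq m$ tends to $\mathcal I$. Near $\theta=0$ the matrices $\Omega_i$, their inverses and their first three derivatives are bounded uniformly in $i$. Expansion of the log-likelihood shows that the family is locally asymptotically normal with information $\mathcal I$.

We apply H\'ajek's theorem \cite{haj}, \cite[Section II.12]{ih}. In such a family, for any estimators $\theta_m^*$ and any bounded continuous loss $\ell(x)$ that is a nondecreasing function of $|x|$,
\[
\lim_{b\to\infty}\liminf_{m\to\infty}\sup_{|\theta|\leq b/\sqrt m}\M_\theta\,\ell\big(\sqrt m(\theta_m^*-\theta)\big)\geq\M\ell(\mathcal I^{-1/2}\zeta),\qquad\zeta\sim N(0,1).
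\]
We take $\theta_m^*=\langle L,T_m-X_0\rangle/\mathcal I$ and $\ell(x)=\min\{N,\mathcal I^2x^2\}$. This gives exactly the loss of Definition \ref{d:1}.

Fix $\varepsilon>0$, and let $\delta$ be so small that $\dist(\mu^\delta,\mu)<\varepsilon/2$. By the law of large numbers $\mu_m\to\mu^\delta$ in probability, and $\max_i\|a_{0i}\|=O_p(\sqrt{\ln m})$. Both statements hold uniformly in $|\theta|\leq b/\sqrt m$. So the random triple $(X,\sigma_0,A_0)$ lies in $\Theta_m(\mu,\varepsilon)$ with probability tending to one. In particular, this set is nonempty for large $m$.

Conditioning on $A_0$, and using the boundedness of the loss, we get
\[
\liminf_{m\to\infty}\sup_{\Theta_m(\mu,\varepsilon)}\M\min\{N,m\langle L,T_m-X\rangle^2\}\geq\M\min\{N,\mathcal I\zeta^2\}.
\]
By \eqref{eq:smooth}, $\liminf_{\delta\to0}\mathcal I\geq r(\mu)$. Letting $\delta\to0$, then $\varepsilon\to0$, and then $N\to\infty$ gives $\rho(T;\mu)\geq r(\mu)$.

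(c) \emph{Upper bound.} Take a sequence of true parameters as in the proof of Lemma \ref{l:2}. Put
\begin{gather*}
U_jY=\frac1m\sum_{i\in\mathcal N_j}a_{0i}a_{0i}\T Y,\qquad
W_jY=\eta Y+\frac1{m\sigma_m^2}\sum_{i\in\mathcal N_j}(a_{0i}a_{0i}\T+H_i)YG_i,\\
\xi_j=m^{-1/2}\sum_{i\in\mathcal N_j}\tilde s_i(X_m),\qquad\mathcal J=\sum_jU_jW_j^{-1}U_j .
\end{gather*}
The $\xi_j$ are independent and centered, with covariance operators at most $\sigma_m^2W_j$, and $\sum\M\|\xi_j\|^2=O(1)$. For large $m$ the operator $\sum U_j$ is invertible, and hence so is $\mathcal J$. Then
\begin{equation}\label{eq:gls}
\langle L,\mathcal J^{-1}L\rangle=\min\Big\{\sum_j\langle P_j,W_jP_j\rangle:\sum_jU_jP_j=L\Big\},
\end{equation}
and the minimum is attained at $P_j^*=W_j^{-1}U_j\mathcal J^{-1}L$. This identity holds for every $L$. Taking all $P_j$ equal and using $k\eta\to0$, we see that $\mathcal J^{-1}$ is bounded.

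Both $k$ and $1/\eta$ are bounded by a power of $\ln m$, and the operator norms of $W_j^{-1}$ and $\hat W_j^{-1}$ are at most $1/\eta$. By \eqref{eq:mean}, \eqref{eq:qf} and $\hat X-X_m=O_p(m^{-1/2})$, uniformly in $j$,
\begin{gather*}
\hat U_j-U_j=O_p(m^{-1/2}),\qquad\hat W_j-W_j=O_p(m^{-1/2}),\\
\frac1m\sum_{i\in\mathcal N_j}\tilde s_i(\hat X)=m^{-1/2}\xi_j+\hat U_j(\hat X-X_m)+O_p(m^{-1}).
\end{gather*}
The uniformity holds because the variances of the group averages at $X_m$ add up to $O(1/m)$. Substitution into \eqref{eq:check} gives
\[
\sqrt m\langle L,\check X-X_m\rangle=-\sum_j\langle P_j^*,\xi_j\rangle+o_p(1).
\]
The second moment of the sum is at most $\sigma_m^2\langle L,\mathcal J^{-1}L\rangle$.

Let $P$ be admissible for $\mu$, and pick $i_j\in\mathcal N_j$. By uniform continuity, $\sum_jU_jP(S_{i_j})\to L$. So there are matrices $E_m\to0$ such that $P_j=P(S_{i_j})+E_m$ satisfy the constraint in \eqref{eq:gls}. For these, $\sigma_m^2\sum\langle P_j,W_jP_j\rangle\to D_\mu(P)$. The loss is bounded and Lipschitz, so $\rho(\check X;\mu)\leq D_\mu(P)$. Taking the infimum over $P$ completes the proof.

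\subsection*{Proof of Theorem \ref{th:5}}
For continuous $p\colon K\to\mathbb R^n$ we have $D_\mu(pu\T)=\int g\,p\T(d\mu+H\,d\nu)p$. Put
\[
r_1(\mu)=\inf\Big\{D_\mu(pu\T):\int d\mu\,p=w\Big\}\geq r(\mu).
\]
Denote by $R_1$ the right-hand side of \eqref{eq:Rstar}, and by $f_y(\lambda)$ the function maximized in $I(y)$. With $z=\sqrt{1-\lambda g}$ we have $\phi_\lambda=(1-z)/g$ and $\lambda=(1-z^2)/g$. For $\lambda<1/g_+$ put $\beta=(1-z)/z$. Direct computation gives
\begin{equation}\label{eq:id}
2\phi_\lambda-g\phi_\lambda^2=\lambda,\qquad
\frac{\beta^2}{g(1+\beta)}=\lambda\beta-g\phi_\lambda^2,\qquad
f_y'(\lambda)=1-\int\beta h_y\,d\nu .
\end{equation}
In particular $f_y(0)=0$ and $f_y'(0)=1$, so $I(y)>0$. In parts (a) and (b) we prove, without using (iv), that
\begin{equation}\label{eq:R1}
\sup\{r_1(\mu):\mu(K)\geq V\}=R_1 .
\end{equation}

(a) Let $\mu(K)\geq V$ and $r_1(\mu)>0$. The infimum of a nonnegative quadratic form over the fibres of a surjective linear map is a quadratic form. So, as a function of $w$, $r_1(\mu)=w\T Mw$ for some $M\geq0$. Put $y_0=Mw$. For any continuous $p$ and $w'=\int d\mu\,p$,
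\[
2y_0\T w'-D_\mu(pu\T)\leq2w\T Mw'-(w')\T Mw'\leq r_1(\mu).
\]
Write $y_0=\alpha y$ with $y\in\mathcal E$ and $\alpha>0$, and take $p=\phi_\lambda y_0$. By \eqref{eq:id} the left-hand side equals
\[
\alpha^2\Big(\lambda\,y\T\mu(K)y-\int g\phi_\lambda^2h_y\,d\nu\Big)\geq\alpha^2f_y(\lambda).
\]
Hence $\alpha^2I(y)\leq r_1(\mu)=\alpha\,w\T y$. It follows that $r_1(\mu)\leq(w\T y)^2/I(y)\leq R_1$.

(b) Fix $y\in\mathcal E$, $\epsilon>0$ and $\lambda\in[0,1/g_+)$ with $f_y'(\lambda)\geq0$. Let $S_+\in K$ satisfy $g(S_+)=g_+$, and let $\Pi$ be the orthogonal projector onto $y^\perp$. The matrix
\[
\Psi=(1+\epsilon)V-\int\beta H\,d\nu+C\Pi
\]
has $y\T\Psi y=f_y'(\lambda)+\epsilon>0$. So it is positive definite for large $C$. Define
\[
d\mu=\beta H\,d\nu+\Psi\,d\delta_{S_+}.
\]
Then $\mu\in\mathcal M$ and $\mu(K)\geq V$. If $\int d\mu\,p=w$, then
\begin{gather*}
w\T y=\int\beta\,y\T Hp\,d\nu+y\T\Psi p(S_+),\\
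D_\mu(pu\T)=\int g(1+\beta)\,p\T Hp\,d\nu+g_+\,p(S_+)\T\Psi p(S_+).
\end{gather*}
By the Cauchy--Schwarz inequality and \eqref{eq:id},
\begin{align*}
(w\T y)^2&\leq r_1(\mu)\Big(\int\frac{\beta^2h_y}{g(1+\beta)}\,d\nu+\frac{y\T\Psi y}{g_+}\Big)\\
&=r_1(\mu)\Big(f_y(\lambda)+\Big(\frac1{g_+}-\lambda\Big)f_y'(\lambda)+\frac{\epsilon}{g_+}\Big).
\end{align*}
If $f_y'$ has a zero in $[0,1/g_+)$, take $\lambda$ equal to this zero. Otherwise $0<f_y'\leq1$ on that interval, and we let $\lambda\uparrow1/g_+$. In both cases, letting $\epsilon\to0$ gives $\sup_\mu r_1(\mu)\geq(w\T y)^2/I(y)$. This proves \eqref{eq:R1}.

(c) Let $x\in\mathbb R^d$ satisfy $u\T x=1$. If $P$ is admissible, then $p=Px$ satisfies $\int d\mu\,p=w$. Since $G\geq xx\T/(x\T G^{-1}x)$, we have $D_\mu(pu\T)\leq\Lambda D_\mu(P)$ with the constant $\Lambda$ below. Thus
\begin{equation}\label{eq:red}
r(\mu)\leq r_1(\mu)\leq\Lambda\,r(\mu),\qquad\Lambda=\max_K\,(u\T Gu)(x\T G^{-1}x).
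\end{equation}
Under (iv), the choice $x=G(S_+)u/g_+$ gives $\Lambda=1$. Now \eqref{eq:R1} and Theorem \ref{th:3} imply $R^*=R_1$.

\subsection*{Proof of Lemma \ref{l:6}}
Put $\omega=1$ for $\tilde X$, and $\omega=g_+/g$ for $\hat X$ under (iv). By Lemma \ref{l:2}, in both cases the local risk is $D_\mu(\omega y_0u\T)$, where $\int\omega\,d\mu\,y_0=w$. In both cases $\omega\geq1$, $g\omega\leq g_+$ and $\omega(S_+)=1$.

Let $\mu(K)\geq V$, and write $y_0=\alpha y$ with $y\in\mathcal E$ and $\alpha>0$. Then $v:=\int\omega\,y\T d\mu\,y\geq1$ and $w\T y=\alpha v$. Hence
\begin{equation}\label{eq:wc}
D_\mu(\omega y_0u\T)\leq(w\T y)^2\Big(\frac{g_+}v+\frac1{v^2}\int g\omega^2h_y\,d\nu\Big).
\end{equation}
This proves the upper bounds in \eqref{eq:Rt} and \eqref{eq:Rh}.

Conversely, take $y\in\mathcal E$ with $w\T y>0$, and any $v>1$. Put $\alpha=w\T y/v$, $z=w/\alpha-Vy$ and
\[
\mu=\Big(V+\frac{zz\T}{v-1}\Big)\delta_{S_+}.
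\]
Since $z\T y=v-1$, we have $\mu(K)\alpha y=w$, and \eqref{eq:wc} holds with equality. Let $v\downarrow1$.

\subsection*{Proof of Theorem \ref{th:7}}
(a) Put $g_*=u\T G_*u$ and $\bar H=\int H\,d\nu$. Replacing $G$ by the constant $G_*$ in \eqref{eq:D}, with $H$ unchanged, cannot increase $r(\mu)$. The computation of $\sup_\mu r(\mu)$ in the proof of Theorem \ref{th:5} applies to any continuous $H\geq0$ and any continuous $G>0$ satisfying (iv). For $G\equiv G_*$ we have $f_y=2\phi_\lambda-g_*\phi_\lambda^2(1+y\T\bar Hy)$, where $\phi_\lambda$ runs through $[0,1/g_*]$. Therefore
\begin{equation}\label{eq:R0}
R^*\geq g_*\max_{y\in\mathcal E}\,(w\T y)^2(1+y\T\bar Hy).
\end{equation}

Let $\mu(K)\geq V$, and let $Y$ be as in Lemma \ref{l:2}. Write $YG_*^{-1}Y\T=v\,\Xi$, with $v>0$, $\Xi\geq0$ and $\tr(V\Xi)=1$. Put $l=w\T Yu$. Admissibility and \eqref{eq:kappa} give
\[
l=\int\tr(Y\T d\mu\,YG^{-1})\geq v/\kappa .
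\]
The Cauchy--Schwarz inequality gives $l^2\leq g_*v\,w\T\Xi w$. Hence $l\leq\kappa g_*w\T\Xi w$ and $v\leq\kappa^2g_*w\T\Xi w$. Consequently
\[
\rho(\hat X;\mu)=l+\int\tr(Y\T HYG^{-1})\,d\nu\leq l+v\tr(\bar H\Xi)\leq\kappa^2g_*\,(w\T\Xi w)\big(1+\tr(\bar H\Xi)\big).
\]

Consider the compact convex set of matrices $\Xi'\geq0$ with $\tr(V\Xi')=1$ and $w\T\Xi'w=w\T\Xi w$. Its extreme points have rank one. Indeed, if $\operatorname{rank}\Xi'\geq2$, then the symmetric matrices with range inside that of $\Xi'$ form a space of dimension at least three, and a nonzero perturbation from this space preserves both constraints. The linear function $\tr(\bar H\Xi')$ attains its maximum at an extreme point $yy\T$, and then $y\in\mathcal E$. So \eqref{eq:R0} yields $\rho(\hat X;\mu)\leq\kappa^2R^*$.

(b) The inequality $R(\tilde X)\leq R(\hat X)$ follows from Lemma \ref{l:6}, since $g\leq g_+^2/g$.

Fix $y\in\mathcal E$ and $\lambda\in[0,1/g_+]$, and put
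\[
\Gamma=\int gh_y\,d\nu,\qquad\phi=\frac{\lambda}{1+\sqrt{1-\lambda g_+/\kappa}}.
\]
By \eqref{eq:kappa}, $g\geq g_+/\kappa$ on $K$, so $\phi_\lambda\geq\phi$. Also $\lambda=2\phi-g_+\phi^2/\kappa$ and $g_+\phi\leq1/(1+\vartheta)$. Hence $f_y(\lambda)\leq2\phi-(g_+/\kappa+\Gamma)\phi^2$. With $x=(g_++\Gamma)\phi$, this gives
\[
(g_++\Gamma)f_y(\lambda)\leq x(2+\vartheta^2g_+\phi-x)\leq\big(1+\tfrac12\vartheta^2g_+\phi\big)^2\leq\psi(\kappa).
\]
Thus $g_++\Gamma\leq\psi(\kappa)/I(y)$, and by \eqref{eq:Rt},
\begin{equation}\label{eq:psi}
R(\tilde X)\leq\psi(\kappa)R_1 .
\end{equation}
Condition (iv) was not used in deriving \eqref{eq:psi}. Under (iv), $R_1=R^*$.

(c) Let $n=d=1$, $w=u=1$, $X_0=0$ and $\sigma_0=1$. For $S=\tau\Id_2$ we have $g=H=\tau$, and $y^2=1/V$ on $\mathcal E$. Let $S_i=\Id_2$ with limiting frequency $p\in(0,1)$, and $S_i=\kappa^{-1}\Id_2$ otherwise. By Lemma \ref{l:6},
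\[
\frac{R(\hat X)}{R^*}\geq\frac{R(\hat X)}{R(\tilde X)}=\frac{V+1}{V+p+(1-p)\kappa^{-2}},
\]
which tends to $\kappa^2$ as $V\to0$ and $p\to0$.

For the second constant, put $\Gamma_0=\vartheta+\vartheta^2/2$ and $V=\kappa^{-2}/\Gamma_0$, and let $p\to0$. Then $\Gamma\to\Gamma_0$ and $f_y(1)\to1-\Gamma_0/(1+\vartheta)^2$. Since $(1+\vartheta)^2-\Gamma_0=1+\Gamma_0$,
\[
\frac{R(\tilde X)}{R^*}=(1+\Gamma)I(y)\geq(1+\Gamma)f_y(1)\to\frac{(1+\Gamma_0)^2}{(1+\vartheta)^2}=\psi(\kappa).
\]

\subsection*{Proof of Corollary \ref{c:8}}
If $g$ is constant, Theorem \ref{th:7}(a) applies with $\kappa=1$. Otherwise $\{g<g_+\}$ is a nonempty relatively open subset of $K$, so it has positive $\nu$-measure. Since $H>0$, the integral in \eqref{eq:Rh} strictly exceeds the one in \eqref{eq:Rt} for every $y\in\mathcal E$. Hence $R(\hat X)>R(\tilde X)\geq R^*$.

\subsection*{Proof of Theorem \ref{th:9}}
Take $x=G_*u/(u\T G_*u)$ in \eqref{eq:red}. The spectrum of $G_*^{-1/2}GG_*^{-1/2}$ lies in $[1,\kappa]$, so the Kantorovich inequality gives $\Lambda\leq(1+\kappa)^2/(4\kappa)$. By \eqref{eq:R1} and Theorem \ref{th:3}, $R_1\leq\Lambda R^*$. Together with \eqref{eq:psi}, this proves the upper bound.

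For the lower bounds let $n=1$, $w=1$, $\|u\|=1$, $X_0=0$ and $\sigma_0=1$, and let $d$ be even. Let $\nu$ be the law of
\[
S=\diag(1,G),\qquad G=O\diag(\Id_{d/2},\kappa\Id_{d/2})O\T,
\]
where $O$ is a Haar distributed orthogonal matrix. Take for $(S_i)$ a realization of an i.i.d.\ sample from $\nu$ that satisfies (iii). Here $H=1$, and \eqref{eq:Rt} gives
\[
R(\tilde X)=\frac\kappa V+\frac{1+\kappa}{2V^2}.
\]

For a unit vector $x$, the number $\gamma_d=\int(x\T G^{-1}x)^{-1}d\nu$ does not depend on $x$. Indeed, $x\T G^{-1}x$ is distributed as $\zeta+(1-\zeta)/\kappa$, where $\zeta$ has the beta law with both parameters equal to $d/4$. Hence $\gamma_2=\sqrt\kappa$, and $\gamma_d\to2\kappa/(1+\kappa)$ as $d\to\infty$.

Let $\mu(K)\geq V$. As a function of the row vector $L$, $r(\mu)=LML\T$ for some $M\geq0$. Let $x$ be a unit eigenvector for the largest eigenvalue $\lambda_{\max}$ of $M$. Put $P=x\T G^{-1}/(x\T G^{-1}x)$ and $L_1=\int d\mu\,P$. Then $L_1x=\mu(K)$, and
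\[
\lambda_{\max}\,\mu(K)^2\leq L_1ML_1\T\leq D_\mu(P)=\int\frac{d\mu+d\nu}{x\T G^{-1}x}\leq\kappa\mu(K)+\gamma_d .
\]
For $L=u\T$ we have $r(\mu)\leq\lambda_{\max}$. Therefore $R^*\leq\kappa/V+\gamma_d/V^2$, and
\[
\liminf_{V\to0}\frac{R(\tilde X)}{R^*}\geq\frac{1+\kappa}{2\gamma_d}.
\]
Taking $d=2$, and letting $d\to\infty$, gives the two lower bounds.

\end{document}
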